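# Language Preservation under Independent Perturbations of Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** André, Lime and Markey proved that language preservation is undecidable for parametric timed automata (PTA). They contrasted this with the decidable setting of guard enlargement, and asked for larger decidable classes. We take an ordinary timed automaton and ask: *does it keep its untimed language whenever its constants are moved, independently and in either direction, by sufficiently small amounts?* For languages of maximal runs, we prove that this problem is $\Sigma^0_2$-complete. The same holds for traces and for deadlock-freedom, already with 46 clocks, non-strict guards, and no equalities, invariants or diagonal constraints. The construction also settles the robust language- and trace-preservation problems for nondeterministic L-PTA and U-PTA: with two rational parameters, they are $\Sigma^0_2$-complete. Finally, for maximal runs, language preservation is NEXPTIME-hard for deterministic L-PTA with one integer parameter. The PSPACE bound stated for this class can therefore hold only if PSPACE = NEXPTIME.

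## 1. Introduction

**Timed Automata.** The constants of a timed automaton (TA) [AD94] are never implemented exactly, and robustness analysis asks whether small errors matter. In the best-studied model, all guards are enlarged by a common amount. One can then decide whether some positive enlargement preserves safety [Pur00, DDMR08], a given $\omega$-regular property [BMS11] or, under mild hypotheses, the untimed language [San11]. One can also decide whether the guards can be shrunk, by amounts of one's choice, so that the result is non-blocking [SBM11].

In these models the errors all go in a known direction. A designer who only knows that each constant is accurate within some tolerance needs more: the behaviour should survive *every* small perturbation of the constants. We call this property *stability*.

**Parametric Timed Automata.** PTA [AHV93] allow parameters in place of constants. André, Lime and Markey [ALM20] studied whether a reference valuation can be replaced by another one with the same untimed language, or the same traces. The *robust* versions of these problems require this of a whole segment of valuations. They proved all four problems undecidable, even for L/U-PTA [HRSV02], where each parameter occurs only in lower bounds or only in upper bounds. For L-PTA and U-PTA, which have just one of the two kinds of parameter, they stated PSPACE-completeness in the deterministic case with one integer parameter, and left the other cases open.

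They attribute the decidability of robustness analysis to its restricted use of the parameter, and ask for larger decidable classes. Their reductions do rely on exact constants, and on parameters shared between many guards. A natural candidate class is thus the one with neither feature, where every occurrence of a constant is a separate parameter. In this class a preserving segment exists trivially, by rescaling time. The meaningful question is whether a whole neighbourhood of the reference valuation preserves the language, and this is stability.

**Our Contributions.** We use the semantics of [ALM20]: runs are maximal, so languages record deadlocks.

1. Stability is $\Sigma^0_2$-complete for languages, for traces and for deadlock-freedom (Theorem 3.1). Hence neither the stable nor the unstable automata can be recognized by a semi-algorithm, and the tolerance of a stable automaton has no computable positive lower bound. The hard instances keep their traces under all small enlargements and all small shrinkings.
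2. The robust preservation problems are $\Sigma^0_2$-complete for nondeterministic U-PTA, and for nondeterministic L-PTA, with two rational parameters (Theorem 4.1). This settles two open entries of the summary table of [ALM20].
3. The preservation problems are NEXPTIME-hard for deterministic L-PTA with one integer parameter (Theorem 5.1). We also give a counterexample to the procedure proposed for this class in [ALM20].

The closest earlier result to Theorem 3.1 is the undecidability of deadlock existence for L/U-PTA [ALR22]. From it we take the idea that a deadlock can certify an inequality between parameters. That proof shares parameters between guards and forces exact equalities. Here, no equality can be forced (Remark 3.10). Undecidability without equality tests is also known for open PTA [Doy07], which still share parameters, and for perturbations of timed words [HR00].

Our simulation is deliberately inexact. It stores counters in the drift accumulated along cycles, a phenomenon identified by Puri [Pur00]. A single deadlock, at the very end, certifies that all errors were in the harmless direction.

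**Outline.** Section 2 gives the definitions. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

## 2. Definitions

### 2.1. Syntax and Semantics

A PTA has finitely many locations (one of them initial), clocks, parameters and edges. An edge carries an action, a guard and a set of clocks to be reset. A guard is a conjunction of inequalities $x\bowtie c$ or $x\bowtie p+c$, where $x$ is a clock, $p$ a parameter and $c$ an integer. Locations may carry invariants, but our constructions use none.

A PTA is *deterministic* if no two edges have the same source and the same action. It is an *L-PTA* (resp. *U-PTA*) if parameters occur only in lower (resp. upper) bounds on clocks. A valuation $v$ maps parameters to nonnegative rationals, and turns a PTA $\mathcal A$ into a TA $v(\mathcal A)$.

Clocks start at zero, and a transition consists of a nonnegative real delay followed by an edge. A *computation* is a finite sequence of transitions from the initial configuration. A *deadlock* is a configuration with no outgoing transition. A *run* is either an infinite sequence of transitions from the initial configuration, or a computation ending in a deadlock.

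The *word* of a run is its sequence of actions, and its *trace* is its sequence of pairs (source location, action). We write $\mathrm{Lang}(\mathcal A)$ and $\mathrm{Traces}(\mathcal A)$ for the sets of words and traces of the runs of $\mathcal A$.

For TA with rational constants, the region graph is a finite quotient by a time-abstract bisimulation [AD94]. Deadlock-freedom, equality of languages and equality of trace sets are therefore decidable.

### 2.2. Perturbations

A *bound* of a TA is an occurrence of an inequality $x\bowtie c$. A *perturbation* $\delta$ assigns a rational to each bound, and $\mathcal A_\delta$ is obtained by adding these rationals to the corresponding constants. We write $\|\delta\|$ for the maximum norm.

A perturbation is an *enlargement* if it is nonnegative on upper bounds and nonpositive on lower bounds. It is a *shrinking* if $-\delta$ is an enlargement.

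**Example 2.1.** Suppose a location is entered with $x,y\in[0,\frac12]$, and has two outgoing edges, guarded by $x\le1+\delta_1\wedge y\ge1$ and by $y\le1+\delta_2\wedge x\ge1$, with $\delta_1,\delta_2$ small. The configuration is a deadlock exactly when $\delta_1<x-y<-\delta_2$. A deadlock thus certifies that $\delta_1+\delta_2<0$. Taking edges can never certify such an inequality, since enlargement preserves computations.

### 2.3. Problems

**Definition 2.2** ([ALM20]). Given a PTA $\mathcal A$ and a valuation $v$, the *language-preservation problem* asks whether $\mathrm{Lang}(v'(\mathcal A))=\mathrm{Lang}(v(\mathcal A))$ for some $v'\ne v$. Its *robust* version requires this equality for all valuations on the segment from $v$ to $v'$. The *trace-preservation* problems are defined likewise.

**Definition 2.3.** A TA $\mathcal A$ is *language-stable* if there is $\varepsilon>0$ such that $\mathrm{Lang}(\mathcal A_\delta)=\mathrm{Lang}(\mathcal A)$ whenever $\|\delta\|\le\varepsilon$. *Trace-stability* is defined likewise. It is *stably deadlock-free* if there is $\varepsilon>0$ such that no $\mathcal A_\delta$ with $\|\delta\|\le\varepsilon$ has a reachable deadlock.

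The three stability problems and the two robust problems have the form $\exists\forall$ over rationals, followed by a decidable predicate. They all belong to $\Sigma^0_2$, so only hardness needs a proof.

## 3. Undecidability of the Stability Problems

**Theorem 3.1.** *Language-stability, trace-stability and stable deadlock-freedom are $\Sigma^0_2$-complete. Hardness holds for TA $\mathcal A$ such that:*

- *$\mathcal A$ has one action, 46 clocks, and no invariants;*
- *all bounds are non-strict with positive constants, and no guard fixes the value of a clock;*
- *for every enlargement or shrinking $\delta$ with $\|\delta\|\le\frac1{10}$, the TA $\mathcal A_\delta$ is deadlock-free and has the same traces as $\mathcal A$.*

We first pass to counter machines with one-sided tests. We simulate these by an automaton in which many edges share the same perturbed guard. We then remove the sharing, and show that a deadlock certifies the hypothesis under which the simulation is sound.

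### 3.1. Machines with One-Sided Tests

A *test machine* $\mathcal N$ is a finite graph with an initial state $s_0$, and a final state $s_f\neq s_0$ without outgoing transitions. Each transition carries a vector $d\in\{-1,0,1\}^5$ with $d_5=1$, and a set $I\subseteq\{1,\dots,4\}$ of *tested* coordinates.

Consider a path from $s_0$ labelled $(d^1,I^1),\dots,(d^K,I^K)$, and let $c^k=d^1+\dots+d^k$. We require of $\mathcal N$ that, on every such path, $c^k_i$ is odd whenever $i\in I^k$. The path is *accepting* if it ends in $s_f$ and $c^k_i\ge0$ for all $k$ and all $i\in I^k$. On an accepting path, tested coordinates are thus at least $1$.

**Lemma 3.2.** *It is $\Sigma^0_2$-hard to decide whether a test machine has finitely many accepting paths.*

*Proof.* Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [Rog67]. By Minsky's simulation [Min67], we can build a deterministic two-counter machine $\mathcal M$ that starts with zero counters, enumerates the set, and visits a state $s_*$ once for each new element.

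We represent its counters $m_1,m_2$ by the first four coordinates, as
$$(2m_1-1,\ 1-2m_1,\ 2m_2-1,\ 1-2m_2).$$
Keeping both a counter and its opposite is a standard device; see, e.g., [ABK11]. The transitions are as follows.

- A transition with vector $(-1,1,-1,1,1)$ leads from a fresh state $s_0$ to the initial state of $\mathcal M$.
- An increment of $m_1$ becomes two consecutive transitions with vector $(1,-1,0,0,1)$.
- The branch $m_1=0$ becomes a transition with vector $(0,0,0,0,1)$ testing coordinate 2.
- The decrementing branch becomes a transition with vector $(0,0,0,0,1)$ testing coordinate 1, followed by two transitions with vector $(-1,1,0,0,1)$.
- Instructions on $m_2$ are treated symmetrically.
- A transition with vector $(0,0,0,0,1)$ leads from $s_*$ to $s_f$.

Tested coordinates are always odd. By induction, a path that passes its tests follows the execution of $\mathcal M$. Accepting paths therefore correspond bijectively to visits to $s_*$. ∎

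We fix a test machine $\mathcal N$ for the rest of the section.

### 3.2. Encoding Counters with Shared Guards

We build a TA $\mathcal B$ that produces six almost periodic sequences of events, called *chains* $0,\dots,5$. Coordinate $i$ is represented by the lag of chain $i$ behind chain 0. The period is $T=7D$, where the integer $D\ge10$ is fixed in Section 3.3.

**Links.** The time between consecutive events of a chain is constrained by *links*. For each *parity* $\pi\in\{0,1\}$, chain 0 has one link $(0,\pi)$. Each chain $i\ge1$ has a *positive* link $(i,\pi,+)$ and a *negative* link $(i,\pi,-)$. Each of these 22 links $e$ has two clocks $x_e,y_e$ of its own, and a guard
$$
g_e=\begin{cases}
x_e\ge\mu_e\ \wedge\ y_e\le\nu_e&\text{if $e$ belongs to chain }0,\\
x_e\le\mu_e\ \wedge\ y_e\ge\nu_e&\text{otherwise.}
\end{cases}
$$
For a link of chain $i$, the nominal constants are $\mu_e=T+(i+1)D$ and $\nu_e=(i+1)D$. In this subsection they may take other values, but these values are the same in all copies of $g_e$. The *length* of $e$ is $\lambda_e=\mu_e-\nu_e$, which is nominally $T$.

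**Rounds.** A *round of parity $\pi$* is a path of twelve edges.

- It begins with six *ticks*, one for each chain, in some order. The tick of chain $i$ resets $y_e$ for the links $e$ of that chain with parity $\pi$. It also resets $x_e$ for those with parity $1-\pi$.
- It continues with six *checks*, for chains $0,\dots,5$ in this order. The check of chain $i$ resets nothing. It is guarded by $g_e$, for one link $e$ of that chain with parity $\pi$.

**The automaton $\mathcal B$.** The states of $\mathcal N$ are locations of $\mathcal B$, and $s_0$ is initial. A transition from $s$ to $s'$ labelled $(d,I)$ is replaced by paths from $s$ to $s'$, with fresh intermediate locations. Each path consists of a round of parity 1 followed by a round of parity 0. The two links checked for chain $i\ge1$ have signs $(+,+)$, $(+,-)$ or $(-,-)$, according as $d_i$ is $1$, $0$ or $-1$.

There is one path for each choice of the orders of the ticks, subject to two rules on the second round:

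- the tick of chain 0 precedes the tick of every chain $i\in I$;
- if $s'=s_f$, it also precedes the tick of chain 5, which is then guarded by $y_{(0,0)}\ge1$.

All other ticks are unguarded.

Consider a computation of $\mathcal B$ reaching $s_f$. It follows a path of $\mathcal N$, of some length $K$. Let $t^i_n$ be the time of the tick of chain $i$ in round $n$, for $1\le n\le2K$, and let $t^i_0=0$. When the link $e$ of chain $i$ is checked in round $n$, we have $x_e-y_e=t^i_n-t^i_{n-1}$. The guard $g_e$ then gives
$$
t^i_n-t^i_{n-1}\le\lambda_e\ \text{ if } i\ge1,\qquad t^i_n-t^i_{n-1}\ge\lambda_e\ \text{ if } i=0. \tag{1}
$$
Moreover, even if the guards $y_{(0,0)}\ge1$ are perturbed by up to $\frac1{10}$, we have
$$
t^5_{2K}-t^0_{2K}\ge\tfrac9{10}. \tag{2}
$$

**Lemma 3.3** (soundness). *Assume there are reals $\alpha,\beta$ such that*
$$
\lambda_e\le\alpha\ \text{ for positive } e,\qquad \lambda_e\le\beta\ \text{ for negative } e,\qquad \lambda_{(0,0)}+\lambda_{(0,1)}\ge\alpha+\beta. \tag{3}
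$$
*Then the path followed by a computation as above is accepting. If moreover $|\lambda_e-T|\le\gamma$ for all $e$, then $4K\gamma\ge\frac9{10}$.*

*Proof.* In the first $2k$ rounds, chain $i\ge1$ checks $k+c^k_i$ positive links and $k-c^k_i$ negative links. Chain 0 checks each of its two links $k$ times. By (1) and (3),
$$
t^i_{2k}-t^0_{2k}\le(k+c^k_i)\alpha+(k-c^k_i)\beta-k(\alpha+\beta)=c^k_i(\alpha-\beta).
$$
Take $i=5$ and $k=K$. Since $c^K_5=K$, inequality (2) gives $\alpha>\beta$. For $i\in I^k$, the left-hand side is nonnegative by the order of the ticks, so $c^k_i\ge0$. The path is therefore accepting.

For the last claim, (1) gives $t^5_{2K}-t^0_{2K}\le2K(T+\gamma)-2K(T-\gamma)=4K\gamma$, and we apply (2). ∎

**Lemma 3.4** (completeness). *Assume $\mathcal N$ has an accepting path of length $K$. Let $\theta=1/K$ and $0\le\eta\le\theta/(2K)$. Assume that each $\nu_e$ is within $2$ of its nominal value, and that*
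$$
\lambda_e=\begin{cases}T+\theta-\eta&\text{for positive links,}\\ T-\theta-\eta&\text{for negative links,}\\ T&\text{for links of chain }0.\end{cases} \tag{4}
$$
*Then $\mathcal B$ has a computation reaching $s_f$ in which at least $D-10$ time units elapse before the first check, and between any two checks.*

*Proof.* Follow the accepting path, and define the times $t^i_n$ by equality in (1). Perform the check of the link $e$ of chain $i$ in round $n$ at time $t^i_n+\nu_e$.

We have $|t^i_n-nT|\le2K(\theta+\eta)\le3$. The check of chain $i$ in round $n$ thus occurs within $5$ of $nT+(i+1)D$. As $T=7D$ and $D\ge10$, the checks of round $n$ occur in the right order, after the ticks of round $n$ and before those of round $n+1$. They also have the required spacing. At each check, $y_e=\nu_e$ and $x_e=\nu_e+\lambda_e=\mu_e$, so $g_e$ holds.

Take the ticks of each round in chronological order. We have
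$$t^i_{2k}-t^0_{2k}=2c^k_i\theta-2k\eta\ge(2c^k_i-1)\theta .$$
This is positive for $i\in I^k$, and at least $1$ for $i=5$ and $k=K$. Both rules on ticks are therefore satisfied. ∎

### 3.3. Removing the Sharing

We first extend $\mathcal B$ with a path of four unguarded edges $f_1,\dots,f_4$ from $s_f$ to a new location $\ell_{\rm end}$. They reset the following clocks.

| Edge | In chain 0 | In chains 1 to 5 |
|---|---|---|
| $f_1$ | $x_{(0,0)}$ | $x_e$ for all positive $e$ |
| $f_2$ | $x_{(0,1)}$ | $x_e$ for all negative $e$ |
| $f_3$ | $y_{(0,0)}$ | $y_e$ for all negative $e$ |
| $f_4$ | $y_{(0,1)}$ | $y_e$ for all positive $e$ |

Next we route all checks through a single location, the *hub*, so that each $g_e$ occurs only once. The return address is stored in a clock, with enough slack to survive perturbation.

Number the check edges of $\mathcal B$ from $1$ to $m$; this number does not depend on $D$. Let $W=4m+1$ and $D=W+10$.

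The TA $\mathcal A$ has the locations of $\mathcal B$, the hub, and a location $\ell_e$ for each link $e$. It has the 44 clocks of $\mathcal B$ and two more, $r$ and $h$. Its edges, all labelled $a$, are the following:

1. the edges of $\mathcal B$ other than checks;
2. on each location of $\mathcal B$, a *refresh loop*, guarded by $r\le W$ and resetting $r$;
3. for each link $e$, one edge from the hub to $\ell_e$, guarded by $g_e$;
4. for check number $j$, going from $\ell$ to $\ell'$ with guard $g_e$:
   - a *call* from $\ell$ to the hub, guarded by $4j\le r\le4j+1$ and resetting $h$;
   - a *return* from $\ell_e$ to $\ell'$, guarded by $4j\le r\le4j+1\wedge h\le1$;
5. an *exit edge* from $\ell_{\rm end}$ to the hub, with no reset, guarded by
$$r\le W\ \wedge\ h\ge W+3\ \wedge\ \bigwedge_e\,(x_e\le T+1\wedge y_e\le1);$$
6. from every location to every location, an *escape edge*, guarded by $r\ge W+1$ and resetting $h$. The escape edges leaving the hub have the extra conjunct $h\le W+2$.

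This automaton satisfies the first two conditions of Theorem 3.1. From now on, $\mu_e$, $\nu_e$ and $\lambda_e$ refer to the unique copy of $g_e$ in $\mathcal A_\delta$.

**Lemma 3.5.** *Let $\|\delta\|\le\frac1{10}$.*

1. *Any computation of $\mathcal A_\delta$ that does not end with the exit edge can be extended by an escape edge to any location. In particular, every infinite sequence of locations starting with $s_0$ is visited by some run.*
2. *Any computation of $\mathcal A_\delta$ that ends with the exit edge induces a computation of $\mathcal B$ reaching $\ell_{\rm end}$, with the perturbed constants and the same reset times for the clocks $x_e,y_e$.*

*Proof.* (1) Outside the hub, wait $W+2$ time units. In the hub we have $h=0$, since it was entered by a call or an escape edge. There, wait $W+\frac32$ time units.

(2) After an escape edge we have $r\ge W+\frac9{10}$, so refresh loops and the exit edge are disabled forever. The computation thus contains no escape edge. It contains no earlier exit edge either, since $h$ would then be too large for any return.

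Hence each call, with some number $j$, is followed by an edge of type 3 and by a return, with some number $j'$. At most $\frac{11}{10}$ time units elapse in between, and $r$ is not reset. At the return,
$$r\in[4j-\tfrac1{10},\,4j+\tfrac{22}{10}]\cap[4j'-\tfrac1{10},\,4j'+\tfrac{11}{10}],$$
which forces $j'=j$. Return $j$ leaves only from $\ell_e$, where $e$ is the link of check $j$. The edge taken from the hub was therefore guarded by $g_e$.

Replace these three edges by check $j$, taken at the time of the middle one. Erasing the refresh loops and the exit edge gives the required computation. ∎

**Lemma 3.6.** *Assume the hypotheses of Lemma 3.4, and that $\delta$ is zero outside the guards $g_e$. Then $\mathcal A_\delta$ has a computation ending with the exit edge, after which $x_e-y_e=\lambda_e-\eta/2$ for the links of chain 0, and $x_e-y_e=\lambda_e+\eta/2$ for all other links.*

*Proof.* Take the computation of Lemma 3.4. Replace each check by its call, the edge guarded by $g_e$ and its return, all at the same instant. At least $D-10=W$ time units are spent in locations of $\mathcal B$ just before each check. Using refresh loops, we can thus keep $r\le W$ throughout, and have $r=4j$ when check $j$ is due. All guards are then satisfied.

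Let $\tau$ be the time at which $s_f$ is entered. Take $f_1,\dots,f_4$ at times
$$\tau,\qquad\tau+\theta,\qquad\tau+T-\eta/2,\qquad\tau+T+\theta-\eta/2,$$
still refreshing $r$ as needed. At the last of these times, $h\ge T\ge W+3$, $x_e\le T+1$ and $y_e\le1$, so the exit edge can be taken.

The difference $x_e-y_e$ equals $T+\theta-\eta/2$ for positive links, $T-\theta-\eta/2$ for negative links, and $T-\eta/2$ for chain 0. Comparing with (4) gives the claim. ∎

### 3.4. Deadlocks as Certificates

**Lemma 3.7.** *Let $\|\delta\|\le\frac1{10}$. A configuration reached by the exit edge is a deadlock if, and only if, $x_e-y_e<\lambda_e$ for both links of chain 0, and $x_e-y_e>\lambda_e$ for all other links.*

*Proof.* We have $h\ge W+\frac{29}{10}$, so no escape edge can be taken from the hub. The guard of the exit edge also ensures $x_e\le\mu_e$ and $y_e\le\nu_e$ for all $e$.

For a link outside chain 0, the guard $g_e$ holds after a delay $u$ exactly when $\nu_e-y_e\le u\le\mu_e-x_e$. The right end of this interval is nonnegative. A suitable $u\ge0$ thus exists exactly when $x_e-y_e\le\lambda_e$.

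For a link of chain 0, the condition is $\mu_e-x_e\le u\le\nu_e-y_e$. In the same way, it has a solution $u\ge0$ exactly when $x_e-y_e\ge\lambda_e$. ∎

**Proposition 3.8.**

1. *Assume $\|\delta\|\le\frac1{10}$ and $\mathcal A_\delta$ has a reachable deadlock. Then $\mathcal N$ has an accepting path whose length $K$ satisfies $9K\|\delta\|\ge1$. Moreover, $\delta$ is neither an enlargement nor a shrinking.*
2. *Assume $\mathcal N$ has an accepting path of length $K\ge15$. Then $\mathcal A_\delta$ has a reachable deadlock for some $\delta$ with $\|\delta\|\le3/(2K)$.*

*Proof.* (1) By Lemma 3.5, the deadlock is reached by the exit edge, after a simulated computation of $\mathcal B$. Let $\tau_1,\dots,\tau_4$ be the times of $f_1,\dots,f_4$, and put $\alpha=\tau_4-\tau_1$ and $\beta=\tau_3-\tau_2$.

By Lemma 3.7, $\lambda_e<\alpha$ for positive links and $\lambda_e<\beta$ for negative links. The same lemma gives
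$$\lambda_{(0,0)}+\lambda_{(0,1)}>(\tau_3-\tau_1)+(\tau_4-\tau_2)=\alpha+\beta .$$
Thus (3) holds. Lemma 3.3, with $\gamma=2\|\delta\|$, yields an accepting path with $8K\|\delta\|\ge\frac9{10}$, and hence $9K\|\delta\|\ge1$.

If $\delta$ were an enlargement, we would have $\lambda_e\le T$ on chain 0 and $\lambda_e\ge T$ elsewhere. This would give $2T>\alpha+\beta>2T$. If $\delta$ were a shrinking, we would have $\lambda_e\ge T$ on chain 0 and $\lambda_e\le T$ elsewhere. Then (1) would give $t^5_{2K}\le t^0_{2K}$, contradicting (2).

(2) Let $\theta=1/K$ and $\eta=\theta/(2K)$. Perturb only the twenty constants $\mu_e$ of chains 1 to 5, so that (4) holds. Then $\|\delta\|=\theta+\eta\le3/(2K)\le\frac1{10}$. As $\eta>0$, the computation of Lemma 3.6 ends in a deadlock, by Lemma 3.7. ∎

We can now prove Theorem 3.1.

*Proof.* Let $\|\delta\|\le\frac1{10}$. By Lemma 3.5(1), the infinite words and infinite traces of $\mathcal A_\delta$ do not depend on $\delta$. By Proposition 3.8(1), $\mathcal A_\delta$ is deadlock-free when $\delta$ is an enlargement or a shrinking, and in particular when $\delta=0$. This gives the third condition of the theorem.

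It also shows that $\mathcal A_\delta$ has the language of $\mathcal A$, or the traces of $\mathcal A$, exactly when it is deadlock-free. The three notions of stability thus coincide for $\mathcal A$.

If $\mathcal N$ has finitely many accepting paths, let $K\ge1$ bound their lengths. By Proposition 3.8(1), no perturbation with $\|\delta\|\le1/(10K)$ creates a deadlock.

Otherwise, $\mathcal N$ has arbitrarily long accepting paths. By Proposition 3.8(2), arbitrarily small perturbations then create deadlocks. We conclude with Lemma 3.2. ∎

Under guard enlargement, it suffices to examine one explicitly computed perturbation [BMS11, San11]. Nothing similar is possible here.

**Corollary 3.9.** *For each of the three notions, neither the stable nor the unstable TA are recursively enumerable. No computable function maps every TA to a positive rational $\varepsilon$ that satisfies Definition 2.3 whenever the TA is stable.*

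*Proof.* A $\Sigma^0_2$-complete set is neither $\Sigma^0_1$ nor $\Pi^0_1$. Such a function would remove the existential quantifier from Definition 2.3, and place stability in $\Pi^0_1$. ∎

**Remark 3.10.** The harmful perturbations are not exceptional. Suppose $\|\delta\|<\frac1{10}$ and $\mathcal A_\delta$ has a reachable deadlock. Adding a small enough enlargement to $\delta$ preserves both the computation and the strict inequalities of Lemma 3.7. The harmful perturbations thus contain a box with nonempty interior next to $\delta$. Our proofs apply equally to real perturbations, so hardness persists if Definition 2.3 only asks for Lebesgue-almost every $\delta$.

**Remark 3.11.** Deadlocks do not depend on actions. Giving each edge its own action shows that stable deadlock-freedom is $\Sigma^0_2$-complete for deterministic TA.

## 4. Undecidability of the Robust Problems for L-PTA and U-PTA

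In the robust problems, the direction of the perturbation is chosen existentially. We can impose it through the language, and then no deadlock is needed to certify (3).

**Theorem 4.1.** *The robust language- and trace-preservation problems are $\Sigma^0_2$-complete for nondeterministic U-PTA, and for nondeterministic L-PTA, with two rational parameters and 46 clocks.*

*Proof.* In $\mathcal A$, redirect the exit edge to a new location $\ell_{\rm bad}$. Its only other incident edge is an unguarded self-loop labelled $b$. Introduce parameters $p,q$, with reference values $(1,1)$.

- To get a U-PTA, add $p-1$ to $\mu_e$ for positive links, and $q-1$ to $\mu_e$ for negative links.
- To get an L-PTA, add $q-1$ to $\nu_e$ for positive links, and $p-1$ to $\nu_e$ for negative links.

In both cases, the valuation $v_\theta=(1+\theta,1-\theta)$ gives the lengths (4) with $\eta=0$.

Let $0\le\theta\le\frac1{10}$. By Lemma 3.5(1), there is no deadlock under $v_\theta$, and the traces that avoid $\ell_{\rm bad}$ do not depend on $\theta$. We have two further facts.

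- If $\ell_{\rm bad}$ is reachable under $v_\theta$, then $\mathcal N$ has an accepting path whose length satisfies $4K\theta\ge\frac9{10}$. This follows from Lemmas 3.5(2) and 3.3, with $\alpha=T+\theta$, $\beta=T-\theta$ and $\gamma=\theta$. In particular, $\ell_{\rm bad}$ is unreachable under $v_0$.
- If $\mathcal N$ has an accepting path of length $K\ge10$, then $\ell_{\rm bad}$ is reachable under $v_{1/K}$, by Lemma 3.6.

Hence $v_\theta$ preserves the language, or the traces, for all small $\theta\ge0$ exactly when $\mathcal N$ has finitely many accepting paths.

It remains to exclude all other directions, in the manner of the equality gadget of [ALM20, Section 5.3]. Add a new initial location, with an unguarded $a$-edge to $s_0$ that resets all clocks. Attach to it three branches, with the guards below. Here $x,y$ are any two of the clocks, and the first edge of each branch resets $x$.

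| Class | First edge | Second edge | End reachable iff |
|---|---|---|---|
| U-PTA | $x\le p$ | $x\le q\wedge y\ge2$ | $p+q\ge2$ |
| | $x\le p$ | $x\le q\wedge y>2$ | $p+q>2$ |
| | $1\le x\le p$ | none | $p\ge1$ |
| L-PTA | $x\ge p$ | $x\ge q\wedge y\le2$ | $p+q\le2$ |
| | $x\ge p$ | $x\ge q\wedge y<2$ | $p+q<2$ |
| | $q\le x\le1$ | none | $q\le1$ |

The edges of each branch carry a fresh action specific to that branch. Every location they lead to has an unguarded $a$-loop without resets, so the branches create no deadlock.

The language reveals which branches can be completed. Under $v_0$, these are the first and the third. A valuation preserving the language must therefore be $v_\theta$ for some $\theta\ge0$. Conversely, all these valuations give the branches the same traces.

A preserving segment thus exists exactly when $\mathcal N$ has finitely many accepting paths, and Lemma 3.2 applies. ∎

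This proof also works if languages and traces are defined from all computations instead of maximal runs.

## 5. A Lower Bound for Deterministic 1-Parameter L-PTA

Deadlocks also affect the class with one integer parameter studied in [ALM20, Section 5.4].

**Theorem 5.1.** *With maximal runs, the language- and trace-preservation problems are NEXPTIME-hard for deterministic L-PTA with one integer-valued parameter. This holds even if only one clock is compared with the parameter, the number of other clocks being unbounded.*

Let $\mathcal C$ be a TA with a final location $\ell_f$ that has no outgoing edge. We write $\mathrm{Dur}(\mathcal C)$ for the set of times at which $\ell_f$ can be entered.

We need a succinct form of the Stockmeyer–Meyer reduction for unary automata [SM73]. We claim no novelty for it, and include a proof for completeness. Sets of durations also underlie execution-time opacity; see [DL26] for recent hardness results.

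**Lemma 5.2.** *Given a TA $\mathcal C$ without invariants such that $\mathrm{Dur}(\mathcal C)\subseteq\{1,2,\dots\}$, it is NEXPTIME-hard to decide whether this inclusion is strict.*

*Proof.* We reduce from succinct 3-SAT, which is NEXPTIME-complete [PY86]. The input is a circuit that maps the binary index of a clause to its three literals.

An integer $N\ge0$ encodes the assignment in which variable $j$ is true exactly when the $j$-th prime divides $N$. Every assignment has an encoding. The primes involved have polynomially many bits, and can be computed in polynomial space.

Consider the following nondeterministic process on polynomially many bits, all initially zero.

- During its first $S$ steps, it guesses a clause and computes the three corresponding primes. Here $S$ is a fixed exponential bound on the time needed, and a step counter is used for padding.
- Each later step increments three residues modulo these primes, starting from zero.
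- It may stop after $k$ steps for any $1\le k<S$. It may stop after $S+N$ steps if the residues show that the assignment encoded by $N$ falsifies the clause.

The process can stop after every positive number of steps exactly when the formula is unsatisfiable. One step, including the computation of a flag that permits stopping, is a straight-line program of some polynomial length $R$. Each instruction assigns to a bit either an arbitrary value or a Boolean function of two bits.

A TA can execute an instruction in exactly two time units, using a clock $t$ and one clock $z$ per bit. When $t=0$, each $z$ equals the value of its bit.

- At $t=0$, the TA reads the operands and stores the result in its location.
- At $t=1$, it scans the clocks $z$, whose values $1$ or $2$ reveal the old bits. It resets those whose next bit is $1$.
- At $t=2$, it scans them again and resets those with $z\ge2$. It then resets $t$.

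This takes polynomially many edges, and stopping after $k$ steps gives the duration $2Rk$. Finally, we add a branch whose durations are the positive integers not divisible by $2R$. The resulting TA misses a positive integer exactly when the formula is satisfiable. ∎

We can now prove Theorem 5.1.

*Proof.* Given $\mathcal C$ as in Lemma 5.2, add clocks $g,x,y$, where $g$ is never reset. Reset $x$ on all edges entering $\ell_f$. Then add:

- an edge from $\ell_f$ to a new location $\ell'$, guarded by $g\ge p$ and resetting $y$;
- two edges from $\ell'$ to a new sink, guarded by $y\le0\wedge x\ge1$ and by $y\le0\wedge g\ge p+1$;
- an unguarded self-loop on the sink.

Give every edge its own action. The result is a deterministic L-PTA, in which words determine traces. The reference value is $p=0$.

For every $p$, waiting $p+1$ time units in $\ell_f$ makes both routes to the sink available. The infinite words therefore do not depend on $p$. Neither do the words of the runs that deadlock inside $\mathcal C$. The only other location where a deadlock can occur is $\ell'$.

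Suppose $\ell_f$ is entered at time $n$. It can be left at any time $\tau\ge\max(n,p)$. The configuration reached in $\ell'$ is a deadlock exactly when $\tau<\min(n,p)+1$. As $n$ and $p$ are integers, such a $\tau$ exists exactly when $n=p$.

Since $0\notin\mathrm{Dur}(\mathcal C)$, a value $p\ge1$ preserves the language, or the traces, exactly when $p\notin\mathrm{Dur}(\mathcal C)$. We conclude with Lemma 5.2. ∎

**Remark 5.3.** These problems are stated to be PSPACE-complete in [ALM20, Section 5.4]. The procedure given there tests only the two neighbours of the reference value, by monotonicity. Monotonicity holds for computations, but fails for maximal runs. For instance, take $\mathrm{Dur}(\mathcal C)=\{1\}$ above. Then $p=0$ and $p=2$ give the same language, while $p=1$ does not.

By Theorem 5.1, no other polynomial-space procedure exists for L-PTA unless PSPACE = NEXPTIME. Our argument says nothing about deterministic U-PTA, nor about languages of computations.

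## 6. Conclusion and Perspectives

Undecidability of language preservation needs neither equalities, nor exact constants, nor shared parameters. For maximal runs, it already arises from arbitrarily small independent errors on the constants of a TA. The table below summarizes our results for this semantics.

| Problem | Class | In [ALM20] | Here |
|---|---|---|---|
| Stability (language, traces, deadlock-freedom) | TA with 46 clocks | not considered | $\Sigma^0_2$-complete (Th. 3.1) |
| Robust language and trace preservation | L-PTA or U-PTA, two rational parameters | open | $\Sigma^0_2$-complete (Th. 4.1) |
| Language and trace preservation | deterministic L-PTA, one integer parameter | stated PSPACE-complete | NEXPTIME-hard (Th. 5.1) |

**Future Works.** Our main reduction needs errors of both signs. We do not know whether stability is decidable when only independent enlargements, or only independent shrinkings, are allowed. We also leave open language-stability for deterministic TA, the least number of clocks needed for undecidability, and an upper bound matching Theorem 5.1.
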